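\documentclass{article}

\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bet}{{\boldsymbol{\eta}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bSig}{{\boldsymbol{\Sigma}}}

\title{A Short Proof of Likelihood Blow-Up\\ for Deep Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deep latent variable models (DLVMs) with Gaussian outputs can have an unbounded likelihood. Mattei and Frellsen (2018) proved this for explicit decoders with one hidden unit, by analysing the limiting behaviour of each term of the log-likelihood. We give a shorter proof of the same theorem, under the same assumptions. It integrates a single inequality for the conditional likelihood of the whole sample, and needs no derivative, no truncation and no convergence theorem. It also shows that the log-likelihood grows linearly with the size of the weights. Finally, we shorten the proof that universal decoders approach the nonparametric upper bound on the likelihood, and we prove from scratch the existence result on which this bound rests.
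\end{abstract}

\section{Introduction}

Maximum likelihood can fail for very ordinary models. The classical example is a mixture of two Gaussians \citep{kiefer1956,lecam1990}: one component shrinks onto a data point, the other accounts for the rest of the sample, and the likelihood tends to infinity. The generative models of \citet{kingma2014} and \citet{rezende2014} are continuous mixtures whose components are tied together by a neural network. \citet{mattei2018} showed that these ties do not prevent the blow-up, even when the network has only one hidden unit. This paper gives a proof of their theorem that is about as short as the classical example.

\subsection{Deep latent variable models and their likelihood}

We fix a sample $\X=(\x_1,\dots,\x_n)$, in which repetitions are allowed. A \emph{deep latent variable model} (DLVM) consists of a \emph{prior} density $p(\z)$ on $\R^d$, a family $(\Phi(\cdot|\bet))_{\bet\in H}$ of \emph{output densities}, and a \emph{decoder} $f_\bth:\R^d\to H$ with weights $\bth$. Throughout, $\mathbb{P}$ and $\E$ refer to \emph{codes} $\z$ and $\Z=(\z_1,\dots,\z_n)$ drawn independently from the prior. The density of the model and its log-likelihood are
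\begin{equation}
p_\bth(\x)=\E\big[\Phi(\x|f_\bth(\z))\big],\qquad \ell(\bth)=\sum_{j=1}^n\log p_\bth(\x_j).
\end{equation}
By independence, the likelihood is itself one expectation:
\begin{equation}\label{eq:joint}
e^{\ell(\bth)}=\E\big[p_\bth(\X|\Z)\big],\qquad\text{where}\quad p_\bth(\X|\Z)=\prod_{j=1}^n\Phi(\x_j|f_\bth(\z_j)).
\end{equation}

\subsection{Earlier work on likelihood blow-up}

The main theorem of \citet{mattei2018}, their Theorem~1, exhibits sequences of Gaussian decoders along which $\ell$ diverges.\footnote{Theorem numbers and comparisons refer to the arXiv version of that paper. Our three theorems are numbered like theirs.} The construction is theirs, and so is the observation behind it: the variance collapses on one half of the code space and survives on the other. Their proof shows by monotone convergence that one term of $\ell$ diverges, and controls the other terms by a truncation and a second limit. We know of no other proof of this theorem.

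\citet{dai2019} and \citet{loaiza2022} later obtained divergence results for data that lie on a low-dimensional manifold. These rely on flexible classes of decoders or densities, and do not cover the prescribed networks considered here.

\paragraph{Contributions.} Our starting question is: \emph{how much analysis does likelihood blow-up really require?}
\begin{itemize}[leftmargin=3ex,topsep=0ex]
\item We derive the blow-up theorem from \emph{one inequality, valid on an event that does not depend on the weights}. This also gives the order of the divergence.
\item We prove the large capacity result of \citet[Theorem~3]{mattei2018} from \emph{pointwise convergence of decoders}, with no error estimates. Its statement relies on their Theorem~2, so we prove that theorem as well.
\end{itemize}
No result of the papers cited here is used in our proofs.

\section{How large can the likelihood of a deep latent variable model be?}

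We first treat unconstrained Gaussian outputs, and then the two output families for which the likelihood is bounded.

\subsection{On the blow-up of the Gaussian likelihood}

Let the data lie in $\R^p$, and let $\Phi(\x|f_\bth(\z))=\mathcal{N}(\x|\bmu_\bth(\z),\bSig_\bth(\z))$. Like \citet{mattei2018}, we only assume that the prior has a density and mean zero. Fix $i\in\{1,\dots,n\}$ and $\w\in\R^d\setminus\{0\}$. For $\alpha\geq0$, let $\bth_\alpha$ denote the weights of the one-unit decoder
\begin{equation}\label{eq:decoder}
\bmu_{\bth_\alpha}(\z)=\x_i,\qquad
\bSig_{\bth_\alpha}(\z)=\exp\big(\alpha\tanh(\alpha\w^T\z)-\alpha\big)\,\mathbf{I}_p .
\end{equation}
Taking $\alpha=\alpha_k$ gives the decoder that they denote by $\bth_k^{(i,\w)}$.\footnote{Their list of weights contains an extra entry $-\alpha_k$. We follow their displayed formula for the decoder, which is also the one used in their proof.}

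\begin{theorem}\label{th:blowup}
There is a constant $C\in\R$ such that
\[
\ell(\bth_\alpha)\geq \frac{p\alpha}{2}-C\qquad\text{for all }\alpha\geq0 .
\]
In particular, $\ell(\bth_{\alpha_k})\to+\infty$ for every nonnegative sequence $\alpha_k\to+\infty$.
\end{theorem}

\begin{proof}
The covariance in \eqref{eq:decoder} is $e^{-v(\w^T\z)}\mathbf{I}_p$, where
\[
v(t)=\alpha-\alpha\tanh(\alpha t)=\frac{2\alpha}{1+e^{2\alpha t}} .
\]
The denominator is at most $2$ when $t\leq0$, and it always exceeds $2\alpha t$. Hence
\begin{equation}\label{eq:v}
v(t)\geq\alpha\quad\text{if }t\leq0,\qquad\qquad 0\leq v(t)\leq 1/t\quad\text{if }t>0 .
\end{equation}
The independent variables $t_j=\w^T\z_j$ are centred and almost surely nonzero, so each takes both signs with positive probability. The event $A=\{t_i\leq0,\text{ and }t_j>0\text{ for all }j\neq i\}$ therefore has positive probability. Put $r_j=\|\x_j-\x_i\|_2^2/2$, so that $r_i=0$. On $A$, \eqref{eq:v} gives
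\[
p_{\bth_\alpha}(\X|\Z)
=\prod_{j=1}^n\frac{\exp\big(\tfrac p2 v(t_j)-r_je^{v(t_j)}\big)}{(2\pi)^{p/2}}
\;\geq\; e^{p\alpha/2}\,
\underbrace{(2\pi)^{-np/2}\prod_{j\neq i}\exp\big(-r_je^{1/t_j}\big)}_{Y}.
\]
Set $Y=0$ outside $A$. Then $Y$ does not depend on $\alpha$, and $0<Y\leq1$ on $A$, so $0<\E[Y]\leq 1$. By \eqref{eq:joint}, $\ell(\bth_\alpha)\geq p\alpha/2+\log\E[Y]$.
\end{proof}

\paragraph{Where does the simplification come from?} The original proof has five steps. It differentiates the log-variance in $\alpha$ to establish monotonicity, applies monotone convergence to $p_{\bth_\alpha}(\x_i)$, restricts the other integrals to $\{\w^T\z\geq\varepsilon\}$, computes the limit of the resulting bounds, and recombines the $n$ terms. Two observations replace these steps.

The first is that the bound $v(t)\leq1/t$ holds on the whole open half-line, \emph{uniformly in $\alpha$}. It is very poor near $t=0$, but this is harmless because we only need $Y$ to be positive. The second is that, by \eqref{eq:joint}, one favourable arrangement of the codes handles all observations together. This is the continuous version of a familiar device for finite mixtures, which keeps a single allocation of the observations to the components.

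The argument also avoids two small repairs that the original needs as written. Its monotone convergence step requires $(\alpha_k)$ to be monotone, and its last step requires a $\liminf$ in place of a $\limsup$.

\paragraph{The linear order is exact.} Since $v\leq2\alpha$, the product in the proof is at most $e^{np\alpha}$ for all codes. Thus $p\alpha/2-C\leq\ell(\bth_\alpha)\leq np\alpha$ for all $\alpha\geq 0$.

\paragraph{Do the prior and the activation matter?} The proof uses the prior only through $0<\mathbb{P}(\w^T\z>0)<1$. Any prior distribution with this property will do, whether or not it has a density or a mean. If no rate is wanted, the same kind of event also handles other architectures.

\begin{proposition}
Let $(\bth_k)_{k\geq1}$ be the weights of any sequence of Gaussian decoders. Suppose that there are sets $B,B'\subset\R^d$ of positive prior mass such that $\Phi(\x_i|f_{\bth_k}(\z))\to+\infty$ for each $\z\in B$, and $f_{\bth_k}(\z)$ converges to the parameters of a nonsingular Gaussian for each $\z\in B'$. Then $\ell(\bth_k)\to+\infty$.
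\end{proposition}
\begin{proof}
With positive probability, $\z_i\in B$ and all other codes lie in $B'$. On this event, one factor of $p_{\bth_k}(\X|\Z)$ tends to $+\infty$ and the others have positive limits. Apply Fatou's lemma to \eqref{eq:joint}.
\end{proof}

For instance, this covers the ReLU decoders with mean $\x_i$ and covariance $\exp(-k\max\{\w^T\z,0\})\mathbf{I}_p$.

\subsection{Reaching the nonparametric upper bound}

We now consider the two \emph{bounded output families} of \citet{mattei2018}:
\begin{itemize}[leftmargin=3ex,topsep=0ex]
\item products of $p$ Bernoulli distributions, with $H=[0,1]^p$;
\item $p$-variate Gaussians, with $H$ the set of pairs $(\bmu,\bSig)$ such that $\bSig$ is symmetric and has all its eigenvalues in $[\xi,+\infty)$, for a fixed $\xi>0$.
\end{itemize}
In both cases $H$ is closed and convex, and each function $\Phi(\x_j|\cdot)$ is continuous and bounded on $H$. For a probability measure $G$ on $H$, write
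\begin{equation}
p_G(\x)=\int_H\Phi(\x|\bet)\,dG(\bet),\qquad \ell(G)=\sum_{j=1}^n\log p_G(\x_j).
\end{equation}
A DLVM is the special case in which $G$ is the law of $f_\bth(\z)$. The maximum of $\ell(G)$ is therefore an upper bound on $\ell(\bth)$. \citet{mattei2018} deduced from the work of \citet{lindsay1983} that a finite mixture attains it.

\begin{theorem}\label{th:npmle}
For either bounded output family, some probability measure $\hat G$ supported on at most $n$ points maximises $\ell(G)$ over all probability measures on $H$, and $\ell(\hat G)$ is finite.
\end{theorem}
\begin{proof}
We maximise over mixtures of $n+1$ components and use a linear dependence to free one component. Since the free component cannot improve the likelihood, no mixture can. See Appendix~A for the full argument, whose ingredients are classical.
\end{proof}

The difference $\ell(\hat G)-\ell(\bth)$ is what \citet{mattei2018} call the \emph{parsimony gap}. Their third theorem says that flexible decoders make it arbitrarily small.

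\begin{theorem}\label{th:gap}
Consider either bounded output family and any prior density. Suppose that every continuous map from a compact subset of $\R^d$ to $H$ is a uniform limit of decoders on that subset. Then, for each $\varepsilon>0$, some $\bth$ satisfies $\ell(\hat G)-\varepsilon\leq\ell(\bth)\leq\ell(\hat G)$.
\end{theorem}
\begin{proof}
The measure $\hat G$ is the law of a step function of $\z$. This step function is an almost sure limit of decoders, so dominated convergence applies. See Appendix~B for the full argument.
\end{proof}

The idea of giving each component its own region of the code space comes from the original proof. That proof separates the regions by buffer zones, interpolates with Tietze's theorem, and balances the mass of the buffers against a modulus of continuity. Pointwise convergence makes these steps unnecessary.

\section{Conclusion}

The likelihood of a Gaussian DLVM blows up because, with positive probability, one code receives a collapsing variance while all the others receive variances that stay bounded away from zero. For the decoders of \citet{mattei2018}, the two bounds in \eqref{eq:v} turn this remark into a proof, with a linear rate. The argument concerns the exact likelihood along a given path of weights. It does not say when gradient-based training of a variational bound follows such a path.

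\section*{Appendix A. Proof of Theorem \ref{th:npmle}}

Likelihood vectors and inequality \eqref{eq:grad} come from \citet{lindsay1983}. Adjoining the zero vector is the compactification used by \citet{mattei2018}. The elimination step is the usual one from the proof of Carath\'eodory's theorem. Spare components are used to certify global optimality by \citet{haeffele2015}, among others.

\begin{proof}
Let $\phi(\bet)=(\Phi(\x_j|\bet))_{j\leq n}\in\R^n$. We first check that $\Gamma=\phi(H)\cup\{0\}$ is compact. For Bernoulli outputs, $H$ is compact and $\phi$ is continuous. For Gaussian outputs, let $\lambda$ be the largest eigenvalue of $\bSig$. From $\det\bSig\geq\xi^{p-1}\lambda$ and $e^{-s}\leq(1+s)^{-1}$ for $s\geq0$, we get
\[
\mathcal{N}(\x|\bmu,\bSig)^2\leq\frac{e^{-\|\x-\bmu\|_2^2/\lambda}}{\xi^{p-1}\lambda}\leq\frac{\xi^{1-p}}{\lambda+\|\x-\bmu\|_2^2}.
\]
So $\phi$ is continuous on the closed set $H$ and tends to $0$ at infinity, and $\Gamma$ is again compact.

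By compactness, the product of the coordinates of $\mathbf{u}=\sum_{l=0}^n\pi_l\mathbf{v}_l$ has a maximum over all probability vectors $(\pi_0,\dots,\pi_n)$ and all $\mathbf{v}_0,\dots,\mathbf{v}_n\in\Gamma$. This maximum is positive, because some $\phi(\bet)$ has only positive coordinates. Fix a maximiser.

The $n+1$ vectors $\mathbf{v}_l\in\R^n$ satisfy a nontrivial relation $\sum_lc_l\mathbf{v}_l=0$. Changing signs if necessary, assume $\sum_lc_l\geq0$, so that some $c_l$ is positive. Replace each $\pi_l$ by $\pi_l-sc_l$, where $s=\min\{\pi_l/c_l:c_l>0\}$. This leaves $\mathbf{u}$ unchanged. The new weights are nonnegative, their sum is at most $1$, and one of them is zero. After dropping the terms with a zero weight or a zero vector, we have written $\mathbf{u}\neq0$ as a combination of at most $n$ vectors of $\phi(H)$, with total weight $M\in(0,1]$. Dividing the weights by $M$ gives a probability measure $\hat G$ on at most $n$ points, with $(p_{\hat G}(\x_j))_{j\leq n}=\mathbf{u}/M$. Thus $\ell(\hat G)$ is finite, and no mixture of at most $n+1$ components has a larger likelihood.

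In particular, $\ell((1-\tau)\hat G+\tau\delta_\bet)\leq\ell(\hat G)$ for all $\bet\in H$ and $\tau\in[0,1]$. Differentiating at $\tau=0$ gives
\begin{equation}\label{eq:grad}
\sum_{j=1}^n\left(\frac{\Phi(\x_j|\bet)}{p_{\hat G}(\x_j)}-1\right)\leq0 .
\end{equation}
Now let $G$ be any probability measure on $H$. Using $\log y\leq y-1$ and integrating \eqref{eq:grad} against $G$, we obtain
\[
\ell(G)-\ell(\hat G)\leq\sum_{j=1}^n\left(\frac{p_G(\x_j)}{p_{\hat G}(\x_j)}-1\right)\leq0 .\qedhere
\]
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{th:gap}}

\begin{proof}
Theorem~\ref{th:npmle}, applied to the law of $f_\bth(\z)$, gives $\ell(\bth)\leq\ell(\hat G)$ for all $\bth$. It remains to find weights $\bth_m$ with $\ell(\bth_m)\to\ell(\hat G)$.

Write $\hat G=\sum_{l=1}^K\pi_l\delta_{\bet_l}$ with all $\pi_l>0$. The first coordinate $\zeta$ of $\z$ has a density, so there are points $s_1<\dots<s_{K-1}$ that cut $\R$ into intervals containing $\zeta$ with probabilities $\pi_1,\dots,\pi_K$. With $\sigma(y)=1/(1+e^{-y})$, define the continuous maps
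\[
h_m(\z)=\bet_1+\sum_{l=1}^{K-1}\sigma\big(m(\zeta-s_l)\big)\,(\bet_{l+1}-\bet_l),\qquad m\geq1 .
\]
The coefficients $\sigma(m(\zeta-s_l))$ lie in $[0,1]$ and decrease with $l$. Hence $h_m(\z)$ is a convex combination of the $\bet_l$, and belongs to $H$. Choose $\bth_m$ such that $f_{\bth_m}$ is within $1/m$ of $h_m$ on the ball $\{\|\z\|_2\leq m\}$.

If $\zeta$ is interior to the $l$-th interval, then $h_m(\z)\to\bet_l$, and so $f_{\bth_m}(\z)\to\bet_l$. Since $\Phi(\x_j|\cdot)$ is continuous and bounded, dominated convergence gives, for each $j$,
\[
p_{\bth_m}(\x_j)\longrightarrow\sum_{l=1}^K\pi_l\Phi(\x_j|\bet_l)=p_{\hat G}(\x_j)>0 .
\]
Therefore $\ell(\bth_m)\to\ell(\hat G)$.
\end{proof}

\end{document}
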